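# A Sharp Theory of Out-of-Distribution Generalization in Selectivity Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A query-driven selectivity model is usually trained on one workload and used on another. Wu, Xu, Marcus and Ives showed that a predictor induced by a signed measure, with in-distribution error $\epsilon$, has out-of-distribution (OOD) error $O(\sqrt\epsilon)$, provided that its density errors do not cancel inside the training ranges. We determine the OOD error of rectangular queries without that proviso.

Suppose the corners of the training ranges cover the test region and have a bounded density. Then, for every test workload, the worst OOD error over predictors of bounded total variation is, up to constants, *the largest probability that a box of volume $\epsilon$ contains exactly one corner of the test range*. When the test corners also have a bounded density, this gives $\Theta(\epsilon)$.

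For bounded density errors we obtain the optimal bound $O(\epsilon^{2/3}\log^{4(d-1)/3}(1/\epsilon))$ for all test workloads at once. We also prove an optimal OOD bound for logarithmic Qerror, and a bound for models that are not induced by measures.

## 1 Introduction

This paper concerns how much of a learned selectivity function's accuracy survives a change of workload. Hu et al. [2] proved that selectivity functions are learnable when training and test queries share a distribution. Wu et al. [1] extended this to signed measures. Their main theorem allows a test distribution $P$ different from the training distribution $Q$, and bounds the mean squared errors by $\mathrm{er}_P=O(\sqrt{\mathrm{er}_Q})$.

**Limitations of prior results.** The constant in that bound depends on the pointwise difference between the learned density and the unknown true density. We show in §3.3 that, because of this constant, the bound does not tend to zero uniformly over data densities in $[1/2,3/2]$, whatever the learner.

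> **Question 1:** *Can OOD generalization be guaranteed by conditions on the workloads, with no assumption on how the predictor's errors cancel?*

The square root is also costly. To certify OOD error $\eta$, one has to train to error $\eta^2$.

> **Question 2:** *For a given test workload, what is the true dependence of OOD error on in-distribution error?*

**A sketch of our results.** Both answers involve the *corners* of the queries. Define
$$\theta_P(\epsilon)=\sup_{\text{boxes }T,\ |T|\le\epsilon}\ \Pr_{R\sim P}[\,T\text{ contains exactly one corner of }R\,].$$

> **Simplified Theorems 4.1 and 4.2.** *Suppose the training corners cover the test region. For every data distribution, every test workload $P$, and every predictor induced by a signed measure of bounded total variation,*
> $$\mathrm{er}_Q(\hat S)\le\epsilon\quad\Longrightarrow\quad \mathrm{er}_P(\hat S)=O(\theta_P(\epsilon)).$$
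> *If the training corners have a bounded density, this is optimal up to a constant factor for every $P$ and every $\epsilon$.*

The bound has no logarithmic loss. It allows discrete data, and it allows $P$ and $Q$ to have disjoint supports. The table lists our rates, each of which has a matching lower bound.

| Test workload | Data and predictor | OOD error |
|---|---|---|
| arbitrary | bounded total variation | $\theta_P(\epsilon)$ |
| bounded corner density | no restriction on the signed measure | $\epsilon$ |
| worst case | bounded density error | $\epsilon^{2/3}\log^{4(d-1)/3}(1/\epsilon)$ |
| bounded density, squared log-Qerror loss | densities bounded above and below | $\sqrt\epsilon$ |

Our hypotheses and those of [1] are not nested. That theorem is stated for general range spaces. Ours treats hyper-rectangles, on which [1] also focuses. Some change of hypotheses is unavoidable, since under those of [1] the square root cannot be improved (Proposition 3.1).

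**Organization.** §2 discusses earlier work and §3 sets up the problem. §4 proves the main theorem and its optimality. §5 treats bounded densities, Qerror and general models. §6 lists open problems.

## 2 Prior Work

**Selectivity learning.** The closest result is [1, Theorem 4.2], and we know of no later strengthening of it. Agarwal et al. [3] study the computation of a distribution that fits observed selectivities. Zeighami and Shahabi [4] analyze learned database operations under changes in the data. Shen, Panigrahi and Roy [5] bound the regret of online learners on arbitrary query sequences. Their learners see the true selectivity after every query, whereas our predictor receives no test labels.

**Covariate shift.** Transfer exponents [6, 7] describe how source error controls target error. We compute that relation for selectivity functions.

**Techniques.** Several of our tools are classical.

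- Lemma 4.1 is a comparison argument in the spirit of Diaconis and Saloff-Coste [8]. The quantity it controls is a squared extreme $L^2$ discrepancy [9].
- Tensor Haar expansions in this setting go back to Roth [10]. The upper bound in §5.1 uses a standard hyperbolic cross splitting [11].
- Partitions adapted to a function's variation appear in Birman and Solomjak [12], and our stopping rule is of Calderón–Zygmund type.
- Testing an inequality on simple sets is familiar from trace inequalities [13].

The main new ingredient is Lemma 4.3. It avoids logarithms by sorting the infinitely many cell shapes into boundedly many chains of slightly finer grids. A related trade of extra points for a bounded constant occurs in the norming sets of Dai and Prymak [14]. The proofs below do not rely on any of these papers.

## 3 Preliminaries and Problem Setup

### 3.1 Selectivity Functions of Range Queries

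A *range* is a set $R=\prod_{i=1}^d(a_i,b_i]\subset\mathbb R^d$ with $a_i<b_i$. We write $R(x,y)$ for the range with opposite corners $x$ and $y$. A *box* is a product of bounded intervals of any type, and $|T|$ is its volume.

The data distribution $P_D$ is any Borel probability measure, and $S_D(R)=P_D(R)$. A predictor is *induced* by a finite signed measure $\mu$ if $\hat S(R)=\mu(R)$. We write $\|\mu\|=|\mu|(\mathbb R^d)$ and call $\nu=\mu-P_D$ the *error measure*. A *workload* $Q$ is a distribution on ranges, and
$$\mathrm{er}_Q(\hat S)=\mathbb E_{R\sim Q}(\hat S(R)-S_D(R))^2 .$$

For a function $\Phi$, let $\Delta_R\Phi=\sum_v\pm\Phi(v)$, summed over the corners of $R$, with one factor $-1$ for each left endpoint in $v$. If $\Phi$ is the cumulative distribution function (CDF) of $\nu$, then $\Delta_R\Phi=\nu(R)$. The operator $\Delta_R$ annihilates every function that is independent of some coordinate.

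**Test region.** All test ranges lie in a fixed box, normalized to $K=[0,1]^d$. The data and the training ranges may extend outside $K$. The *uniform workload* $U$ is the law of $R(x,y)$ for independent uniform $x,y\in K$.

**Corners.** The *corner density* of a workload, when it exists, is the density of a uniformly chosen corner of a random range. For a box $T=\prod_iT_i$,
$$\Delta_R\mathbf 1_T=\prod_i\big(\mathbf 1[b_i\in T_i]-\mathbf 1[a_i\in T_i]\big).$$
This equals $\pm1$ if $T$ contains exactly one corner of $R$, and $0$ otherwise. We put
$$P\langle T\rangle=\mathbb E_{R\sim P}(\Delta_R\mathbf 1_T)^2,\qquad \theta_P(t)=\sup_{|T|\le t}P\langle T\rangle .$$

### 3.2 Existing Theoretical Results

Theorem 4.2 of [1] makes three assumptions.

- **(A1)** $|\hat S(R)|\le C_1$ for all $R$.
- **(A2)** $\Pr_P[x\in R]\le C_2\Pr_Q[x\in R]$ for all $x$.
- **(A3)** $\mu$ and $P_D$ have densities $\hat f$ and $f_D$, and $\mathbb E_Q\big|\int_R(\hat f-f_D)\big|\ge c_3\,\mathbb E_Q\int_R|\hat f-f_D|$.

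Its conclusion is
$$\mathrm{er}_P(\hat S)\le (C_1+1)\,C_2\,c_3^{-1}\sqrt{\mathrm{er}_Q(\hat S)}.\tag{1}$$

### 3.3 The Gap in the Existing Theory

Let $q(x)=\Pr_Q[x\in R]$ and $w=\int_Kq$.

**Proposition 3.1.**

*(a) Under (A1)–(A3) with fixed constants, the exponent in (1) cannot be improved.*

*(b) Suppose $w>0$. For every learner that outputs a density, and every sample size $n$, there is a data density on $K$ with values in $[1/2,3/2]$ such that $\mathbb E\int|\hat f-f_D|\,q\ge w/4$.*

By Fubini and Cauchy–Schwarz, (A3) implies $c_3^{-1}\sqrt{\mathrm{er}_Q}\ge\int|\hat f-f_D|\,q$. So in (b) the expected right side of (1) is bounded below independently of $n$.

*Proof.* (a) Let $I_1,\dots,I_4$ be the quarters of $(0,1]$ and let $0<s\le1/2$. Take $f_D=1$, and let $\hat f$ equal $1+s,\,1-s,\,2,\,0$ on the four quarters. Both workloads choose $I_1$ with probability $1-s$. Otherwise $Q$ chooses $I_3\cup I_4$ and $P$ chooses $I_3$. The assumptions hold with $C_1=C_2=1$ and $c_3=1/5$. However, $\mathrm{er}_Q\le s^2/16$ and $\mathrm{er}_P\ge s/16$.

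(b) Divide $K$ into $M^d$ equal cubes. For a cube $c$, let $\chi_c$ be the product over the coordinates of the function equal to $1$ on the first half of the side and $-1$ on the second half. Set $f_D=1+\frac12\sum_c\xi_c\chi_c$ with independent uniform signs $\xi_c$.

The CDF of $\chi_c$ vanishes outside the interior of $c$. Hence, given the training ranges, the labels depend on at most $2^dn$ of the signs. At almost every point of the other cubes, the conditional mean of $|\hat f-f_D|$ is at least $1/2$. The expectation in (b), averaged over the signs, is therefore at least $\frac12(w-2^dnM^{-d})$. Take $M$ large and fix the best signs. ∎

**Problem Definition.** We aim to replace (A2) and (A3) by a condition on the training workload (**Goal 1**), to find the optimal bound for each test workload (**Goal 2**), and to treat Qerror and general models, both left open in [1] (**Goal 3**).

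## 4 A Sharp Generalization Theory

### 4.1 Main Theoretical Results

**Assumption 4.1 (Corner coverage).** *Every point of $K$ has a relatively open neighborhood $O\subset K$, a probability measure $\sigma$ on $\mathbb R^d$, and a number $\rho>0$ such that, as measures,*
$$Q\ \ge\ \rho\cdot\mathrm{Law}\big(R(x,y)\big),\qquad x\sim\mathrm{Unif}(O),\ y\sim\sigma\text{ independent}.$$

*Remark.* Near each point of the test region, some fraction of the training queries must have a freely moving corner. The opposite corner and the rest of the workload are unrestricted.

**Example 4.1.** Fix $0<\ell<\ell'\le1/2$, and let $Q$ be uniform on the ranges in $K$ whose sides all have lengths in $[\ell,\ell']$. For $x\in K$, choose an interior point $y$ with $\ell<|x_i-y_i|<\ell'$ for all $i$. Small neighborhoods of $x$ and $y$ verify the assumption. Thus an arbitrarily narrow band of training granularities suffices.

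Below, $\kappa$ is the constant of Lemma 4.1, which depends only on $Q$ and $d$. The constant $A_d$ depends only on $d$.

> **Theorem 4.1 (OOD Generalization Error Bound).** *Suppose Assumption 4.1 holds. Let $P_D$ be any data distribution and $P$ any workload of ranges in $K$. Let $\hat S$ be induced by $\mu$, with $\mathrm{er}_Q(\hat S)\le\epsilon$ for some $\epsilon\in(0,1)$.*
>
> *(a) If $\|\mu\|\le C$, then*
> $$\mathrm{er}_P(\hat S)\le A_d\big((C+1)^2+\kappa\big)\,\theta_P(\epsilon).$$
>
> *(b) If $P$ has corner density at most $C_P$, then, whatever the value of $\|\mu\|$,*
> $$\mathrm{er}_P(\hat S)\le 4^dC_P\,\kappa\,\epsilon .$$

The class in (a) contains the hypothesis classes proved learnable in [1, 2]. The implications are deterministic. If a learner achieves $\mathrm{er}_Q\le\epsilon$ with probability $1-\delta$, the conclusions hold with probability $1-\delta$ for all test workloads simultaneously.

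> **Theorem 4.2 (Optimality for Every Test Workload).** *Suppose $Q$ has corner density at most $C_Q$, where $C_Q\ge1$. For every $P$ and every $\epsilon\in(0,1)$, there are a data distribution and a predictor, both given by probability densities, with*
> $$\mathrm{er}_Q(\hat S)\le\epsilon,\qquad \mathrm{er}_P(\hat S)\ge\frac{\theta_P(\epsilon)}{4^{d+1}C_Q}.$$

### 4.2 Proof of Theorem 4.1

We first pass from $Q$ to the uniform workload. We then represent the error by a function $F$ with small $L^2$ norm. Finally, we decompose $F$ into step functions on boxes of volume at most $\epsilon$, which $\theta_P(\epsilon)$ controls.

#### 4.2.1 Comparison with the Uniform Workload

For an integer $m\ge2$, a *window* is a closed cube in $K$ of side $2/m$ with corners in $m^{-1}\mathbb Z^d$. By compactness and the Lebesgue number lemma, we can fix $m$ and a single $\rho>0$ so that the inequality of Assumption 4.1 holds with each window in place of $O$. The measure $\sigma$ may depend on the window.

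**Lemma 4.1.** *Let $\kappa=(8(m+2)^2)^d/\rho$. Every bounded Borel function $\Phi$ satisfies*
$$\mathbb E_U(\Delta_R\Phi)^2\le\kappa\,\mathbb E_Q(\Delta_R\Phi)^2 .$$

*Proof.* Write $e=\mathbb E_Q(\Delta_R\Phi)^2$ and
$$g(y,x)=\sum_{I\subset[d]}(-1)^{|I|}\Phi(y_I,x_{[d]\setminus I}).$$
Then $|g(y,x)|=|\Delta_{R(x,y)}\Phi|$. Each term with $I\ne\emptyset$ omits a coordinate of $x$, so
$$\Delta_R\,g(y,\cdot)=\Delta_R\Phi\quad\text{for all }y\text{ and }R.\tag{2}$$

For each window $W$, averaging over $y\sim\sigma$ gives a point $y_W$ with $\int_Wg(y_W,x)^2dx\le|W|e/\rho$. Put
$$\Gamma(x)=\sum_W\mathbf 1_W(x)\,g(y_W,x)^2 .$$
There are fewer than $m^d$ windows, so $\int_K\Gamma\le2^de/\rho$. A range $R'\subset K$ with sides at most $1/m$ has all its corners in one window. By (2), $|\Delta_{R'}\Phi|\le\sum_v\sqrt{\Gamma(v)}$, summed over those corners.

Draw $x,y$ uniformly from $K$ and $s$ uniformly from $[0,1/m)^d$, independently. Form the lists
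$$L_i=\big(x_i,\ y_i,\ s_i,\ s_i+\tfrac1m,\ \dots,\ s_i+\tfrac{m-1}m\big).$$
Cut $R(x,y)$ at the values $s_i+j/m$. The pieces have sides at most $1/m$ and corners in $L=\prod_iL_i$. Each point is a corner of at most $2^d$ pieces. By additivity,
$$|\Delta_{R(x,y)}\Phi|\le2^d\sum_{v\in L}\sqrt{\Gamma(v)} .$$
A uniformly chosen entry of $L$ is uniformly distributed on $K$. Cauchy–Schwarz therefore gives $\mathbb E_U(\Delta_R\Phi)^2\le4^d(m+2)^{2d}\int_K\Gamma\le\kappa e$. ∎

#### 4.2.2 The Centered CDF

Let $\nu$ be any finite signed measure, and let $\Phi$ be its CDF. For $x\in K$, define
$$F(x)=\int_Kg(y,x)\,dy=\int_K\prod_{i=1}^d\big(\mathbf 1[z_i\le x_i]-(1-z_i)\big)\,d\nu(z).\tag{3}$$
Norms of functions are taken on $K$. By (2) and Jensen's inequality,
$$\Delta_RF=\nu(R)\ \text{ for }R\subset K,\qquad \|F\|_2^2\le\mathbb E_U\,\nu(R)^2.\tag{4}$$

This already proves **Theorem 4.1(b)**. For the error measure $\nu$,
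$$\mathrm{er}_P(\hat S)\le2^d\,\mathbb E_P\sum_vF(v)^2\le4^dC_P\|F\|_2^2\le4^dC_P\kappa\epsilon .$$

For part (a) we need a multiscale expansion. In each coordinate, take nested finite partitions of $[0,1]$ into intervals of positive length. Index them by levels $0,1,2,\dots$, with level $0$ trivial and the mesh tending to zero. A *$\mathbf k$-cell* is a product of intervals of levels $k_1,\dots,k_d$.

Let $E^{(i)}_k$ be Lebesgue averaging over the level-$k$ intervals in coordinate $i$. Define
$$E_{\mathbf k}=\prod_iE^{(i)}_{k_i},\qquad D_{\mathbf k}=\prod_i\big(E^{(i)}_{k_i}-E^{(i)}_{k_i-1}\big)\quad(\mathbf k\ge\mathbf 1).$$
The $D_{\mathbf k}$ are mutually orthogonal projections in $L^2(K)$, and $D_{\mathbf k}F$ is constant on $\mathbf k$-cells. Moreover, $E_{\mathbf m}D_{\mathbf k}$ equals $D_{\mathbf k}$ if $\mathbf k\le\mathbf m$ coordinatewise, and equals $0$ otherwise.

**Lemma 4.2.** *Suppose $\nu$ has a density on $K$. Then $|D_{\mathbf k}F|\le|\nu|(c)$ on each $(\mathbf k-\mathbf 1)$-cell $c$. Also, $\sum_{\mathbf 1\le\mathbf k\le j\mathbf 1}D_{\mathbf k}F\to F$ uniformly as $j\to\infty$.*

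*Proof.* Consider the factor $u_z(x)=\mathbf 1[z\le x]-(1-z)$ in (3). It has oscillation at most one and is constant on every interval not containing $z$. Hence $(E_k-E_{k-1})u_z$ has absolute value at most one, and vanishes outside the level-$(k-1)$ interval containing $z$. Multiplying over coordinates and integrating in $z$ proves the first claim.

Each $u_z$ has mean zero, so the partial sum equals $E_{j\mathbf 1}F$. This converges uniformly because $F$ is continuous. ∎

#### 4.2.3 Decomposition into Small Boxes

**Lemma 4.3.** *For every finite signed measure $\nu$, every workload $P$ of ranges in $K$, and every $t\in(0,1)$,*
$$\mathbb E_P\,\nu(R)^2\le A_d\,\theta_P(t)\Big(\|\nu\|^2+\frac{\mathbb E_U\,\nu(R)^2}{t}\Big).$$

*Proof.* We may assume that $\nu$ has a density. Indeed, convolving $\nu$ with the uniform distribution on $(-h,0)^d$ does not increase its total variation. As $h\downarrow0$, the resulting measure of each range tends to $\nu(R)$, so both expectations converge by dominated convergence. Put $V=\|\nu\|$.

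*Step 1: step functions.* Call $H=\sum_c\alpha_c\mathbf 1_c$ *admissible* if the sum is over finitely many disjoint boxes of volume at most $t$. Its *weight*, for this representation, is $\mathrm{wt}(H)=(\sum_c\alpha_c^2)^{1/2}$. For a given range, at most $2^d$ of the numbers $\Delta_R\mathbf 1_c$ are nonzero. Therefore
$$\mathbb E_P(\Delta_RH)^2\le2^d\sum_c\alpha_c^2\,P\langle c\rangle\le2^d\,\theta_P(t)\,\mathrm{wt}(H)^2 .$$
By (4) and Minkowski's inequality, it suffices to write $F$ as a pointwise convergent sum of admissible functions of total weight
$$O_d\big(V+\|F\|_2/\sqrt t\big).\tag{5}$$

*Step 2: partitions adapted to $\nu$.* In coordinate $i$, pass from one level to the next by cutting each interval at two points, which may coincide. One is its midpoint. The other is an interior point that bisects its mass under the $i$th marginal of $|\nu|$ restricted to $K$. Each interval has at most three children, and each child has at most half the length and half the marginal mass of its parent.

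Write $k^*=\max_ik_i$. Every $(\mathbf k-\mathbf 1)$-cell has $|\nu|$-mass at most $2^{1-k^*}V$. By Lemma 4.2, the series $F=\sum_{\mathbf k\ge\mathbf 1}D_{\mathbf k}F$ converges absolutely and uniformly. We also have
$$\sum_{(\mathbf k-\mathbf 1)\text{-cells }c}|\nu|(c)^2\le2^{1-k^*}V^2.\tag{6}$$

*Step 3: finitely many chains.* Let $N=2d$. To each $\mathbf k\ge\mathbf 1$ assign a level and a direction:
$$j(\mathbf k)=\lceil k^*/N\rceil,\qquad \mathbf r(\mathbf k)=\big(\lceil k_i/j(\mathbf k)\rceil\big)_{i=1}^d\in\{1,\dots,N\}^d .$$
With $j=j(\mathbf k)$ and $\mathbf r=\mathbf r(\mathbf k)$,
$$k_i\le jr_i\le(k_i-1)+j,\qquad k^*-1\ge N(j-1).\tag{7}$$
In particular, for an integer $l\ge0$, we have $\mathbf k\le l\mathbf r$ if and only if $l\ge j$.

Let $G_{\mathbf r}=\sum_{\mathbf r(\mathbf k)=\mathbf r}D_{\mathbf k}F$. Then $F$ is the sum of these $N^d$ functions, and $\|G_{\mathbf r}\|_2\le\|F\|_2$ by orthogonality. Furthermore,
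$$E_{l\mathbf r}G_{\mathbf r}=\sum_{\mathbf r(\mathbf k)=\mathbf r,\ j(\mathbf k)\le l}D_{\mathbf k}F.\tag{8}$$

*Step 4: stopping at volume $t$.* Fix $\mathbf r$. The $l\mathbf r$-cells, for $l=0,1,\dots$, form a tree with root $K$. Each cell has at most $3^{dN}$ children, each of at most half its volume. Call a cell *large* if its volume exceeds $t$, and *small* otherwise. The root is large, and the maximal small cells form a finite partition of $K$.

Define two kinds of admissible functions.

- On each maximal small cell, let $B_{\mathbf r}$ equal the average of $G_{\mathbf r}$ over that cell's parent.
- For $\mathbf k$ with $\mathbf r(\mathbf k)=\mathbf r$, let $H_{\mathbf k}$ equal $D_{\mathbf k}F$ on the small $j(\mathbf k)\mathbf r$-cells, and zero elsewhere.

Let $\tau$ be the first level at which the cell containing $x$ is small. By (8), $B_{\mathbf r}(x)$ collects the terms of $G_{\mathbf r}(x)$ with $j(\mathbf k)<\tau$. The values $H_{\mathbf k}(x)$ supply those with $j(\mathbf k)\ge\tau$. Thus
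$$G_{\mathbf r}=B_{\mathbf r}+\sum_{\mathbf r(\mathbf k)=\mathbf r}H_{\mathbf k}.$$

*Step 5: the weight of $B_{\mathbf r}$.* For each integer $s\ge0$, the cells with volume in $(2^st,2^{s+1}t]$ are pairwise disjoint, because a proper descendant has at most half the volume of its ancestor. By Jensen's inequality,
$$\mathrm{wt}(B_{\mathbf r})^2\le3^{dN}\sum_{c\text{ large}}\frac1{|c|}\int_cG_{\mathbf r}^2\le3^{dN}\sum_{s\ge0}\frac{\|G_{\mathbf r}\|_2^2}{2^st}\le\frac{2\cdot3^{dN}\|F\|_2^2}{t}.$$

*Step 6: the weight of $H_{\mathbf k}$.* Let $j=j(\mathbf k)$. By (7), each $(\mathbf k-\mathbf 1)$-cell contains at most $3^{dj}$ of the $j\mathbf r$-cells. Lemma 4.2, (6) and (7) give
$$\mathrm{wt}(H_{\mathbf k})^2\le3^{dj}\,2^{-N(j-1)}V^2=4^d\,(3/4)^{dj}\,V^2 .$$
At most $(Nj)^d$ indices $\mathbf k$ have $j(\mathbf k)=j$. Hence
$$\sum_{\mathbf k}\mathrm{wt}(H_{\mathbf k})\le2^dV\sum_{j\ge1}(Nj)^d(3/4)^{dj/2}=O_d(V).$$
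Together with Step 5 for the $N^d$ directions, this proves (5). ∎

To obtain **Theorem 4.1(a)**, apply Lemma 4.3 to the error measure with $t=\epsilon$. Here $\|\nu\|\le C+1$, and $\mathbb E_U\nu(R)^2\le\kappa\epsilon$ by Lemma 4.1. ∎

### 4.3 Proof of Theorem 4.2

**Lemma 4.4.** *For every nonempty box $T$, there is a sequence of pairs of probability densities $(f_D,\hat f)$ along which $\mathrm{er}_{P'}\to4^{1-d}P'\langle T\rangle$ for every workload $P'$.*

*Proof.* The indicator of a nonempty bounded interval is a pointwise limit of continuous trapezoids that rise from $0$ to $1$ and fall back to $0$. Let $\Phi_n\to\mathbf 1_T$ be products of such trapezoids. The positive and negative parts of $\partial_1\cdots\partial_d\Phi_n$ each have mass $2^{d-1}$. Normalize them to obtain $\hat f$ and $f_D$. The error on $R$ is $2^{1-d}\Delta_R\Phi_n$, and dominated convergence applies. ∎

Choose $T$ with $|T|\le\epsilon$ and $P\langle T\rangle\ge\theta_P(\epsilon)/2$. Then $Q\langle T\rangle\le2^dC_Q\epsilon$. In Lemma 4.4, replace $\hat f$ by $(1-\lambda)f_D+\lambda\hat f$, where $\lambda^2=1/(4C_Q)$. This multiplies both errors by $\lambda^2$. The limit of $\mathrm{er}_Q$ is at most $\epsilon/2$, and the limit of $\mathrm{er}_P$ is at least $2\theta_P(\epsilon)/(4^{d+1}C_Q)$. A sufficiently late pair proves the theorem. ∎

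The same lemma shows that corner coverage is necessary among continuous workloads.

**Proposition 4.1.** *Let $Q$ be the law of $R(x,y)$, where $(x,y)$ has a continuous, compactly supported density. Then Assumption 4.1 holds if and only if some $\kappa'<\infty$ satisfies $\mathrm{er}_U\le\kappa'\mathrm{er}_Q$ for all pairs of probability densities.*

*Proof.* One direction is Lemma 4.1. For the other, average the density of $(x,y)$ over the swaps $x_i\leftrightarrow y_i$, and call the result $\varphi$. This leaves $Q$ unchanged, and the corner density is the continuous function $p(x)=\int\varphi(x,y)\,dy$.

For a cube $T\subset K$ of side $h$, Lemma 4.4 gives
$$(2h(1-h))^d=U\langle T\rangle\le\kappa'Q\langle T\rangle\le\kappa'2^d\int_Tp .$$
Letting $h\to0$ shows that $p\ge1/\kappa'$ on $K$. So each $x\in K$ has a $y$ with $\varphi(x,y)>0$. Continuity at $(x,y)$ gives Assumption 4.1. ∎

### 4.4 OOD Scenarios

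Take $Q$ as in Example 4.1, so that both theorems apply.

**Scenario 1: Center move and granularity shift.** Let the test center have any bounded density. Let the side lengths be independent of the center, with any distribution. The corner density is then bounded, so the OOD error is $O(\epsilon)$. This holds even if no test length occurs in training.

**Scenario 2: Correlated predicates.** Let the test range be $(s,s+\frac12]^d$ with $s$ uniform on $[\frac18,\frac38]$. A box of volume at most $\epsilon$ has a side of length at most $\epsilon^{1/d}$, so $\theta_P(\epsilon)=O(\epsilon^{1/d})$. Cubes on the diagonal attain this order. The worst OOD error is therefore $\Theta(\epsilon^{1/d})$. Assumptions (A1) and (A2) hold here, so for $d\ge3$ the rate in (1) is false without (A3).

**Scenario 3: Repeated constants.** The worst OOD error tends to zero with $\epsilon$ if and only if no endpoint $a_i$ or $b_i$ has an atom under $P$. Without atoms, the short-side argument above gives $\theta_P(\epsilon)\to0$. Conversely, suppose an endpoint has an atom at $s$, say in coordinate $1$. Some rationals $u_2,\dots,u_d$ satisfy $a_i<u_i<b_i$ on a positive-probability part of that event. The box $T=\{s\}\times\prod_{i\ge2}[u_i,1]$ then has volume zero and $P\langle T\rangle>0$.

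**Data distribution shifts.** Suppose the data changes from $D$ to $D'$ after training. Put $\eta=\mathbb E_U(S_D-S_{D'})^2$ and assume $\epsilon+\eta<1$. The new error measure satisfies $\mathbb E_U\nu(R)^2\le2\kappa\epsilon+2\eta$. Lemma 4.3 bounds the OOD error on the new data by
$$A_d\big((C+1)^2+2\kappa+2\big)\,\theta_P(\epsilon+\eta).$$
The data-shift result of [1] uses total variation distance. The quantity $\sqrt\eta$ never exceeds that distance, and it can be arbitrarily small for datasets with no tuple in common.

### 4.5 Summary and Discussion

Once the training corners cover the test region, a single function of the test workload, $\theta_P$, governs OOD generalization. The upper bounds use corner coverage only through Lemma 4.1, so they hold for any training workload satisfying that lemma's inequality. For a query template that filters on only some attributes, apply the results to the marginals on those attributes.

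Some variety in the training lengths is needed in general. If all training intervals have length $\ell$, a density error that is $\ell$-periodic with mean zero across the training region is invisible. Such workloads, which include the two fixed-length OOD examples of [1], do not satisfy Assumption 4.1.

## 5 Bounded Densities, Qerror and General Models

### 5.1 A Bound for Every Query

The obstructions in Scenarios 2 and 3 use highly concentrated errors. If the density error is bounded, every test workload has a rate better than $\sqrt\epsilon$.

> **Theorem 5.1.** *Let $0<\epsilon<1/2$ and $\Psi(\epsilon)=\epsilon^{2/3}\log^{4(d-1)/3}(1/\epsilon)$.*
>
> *(a) Suppose Assumption 4.1 holds, $\nu$ has a density on $K$ bounded in absolute value by $B$, and $\mathrm{er}_Q\le\epsilon$. Then $\sup_{R\subset K}\nu(R)^2=O_{d,\kappa,B}(\Psi(\epsilon))$.*
>
> *(b) Suppose $Q$ has corner density at most $C_Q$, and the data is uniform on $K$. Some probability density $\hat f:K\to[1/2,3/2]$ has $\mathrm{er}_Q\le\epsilon$ and squared error $\Omega_{d,C_Q}(\Psi(\epsilon))$ on the range $(0,1/2]^d$.*

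*Proof.* Choose an integer $L\ge d$ with $L^{d-1}2^{-3L}\asymp\epsilon$. Then $L\asymp\log(1/\epsilon)$ and $(L^{d-1}2^{-L})^2\asymp\Psi(\epsilon)$. Write $|\mathbf k|=\sum_ik_i$.

(a) Use dyadic partitions in Lemma 4.2. This gives $\|D_{\mathbf k}F\|_\infty\le B2^{d-|\mathbf k|}$. Since $D_{\mathbf k}F$ is constant on cells of volume $2^{-|\mathbf k|}$, we also have $\|D_{\mathbf k}F\|_\infty\le2^{|\mathbf k|/2}\|D_{\mathbf k}F\|_2$. By Cauchy–Schwarz and orthogonality,
$$\|F\|_\infty\le\Big(\sum_{|\mathbf k|\le L}2^{|\mathbf k|}\Big)^{1/2}\|F\|_2+2^dB\sum_{|\mathbf k|>L}2^{-|\mathbf k|}=O_d\Big(\sqrt{L^{d-1}2^L\kappa\epsilon}+BL^{d-1}2^{-L}\Big).$$
Both terms are $O(L^{d-1}2^{-L})$. Finally, $|\nu(R)|\le2^d\|F\|_\infty$ by (4).

(b) Let $\psi$ equal $1$ on $[-\frac12,\frac12]$, vanish outside $(-1,1)$, and be linear in between. Put
$$\psi_{\mathbf k}(x)=\prod_i\psi\big(2^{k_i}(x_i-\tfrac12)\big),\qquad \Phi=2^{-d-1-L}\sum_{\mathbf k\ge\mathbf 1,\ |\mathbf k|=L}\psi_{\mathbf k}.$$
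The mixed derivative of $\psi_{\mathbf k}$ has absolute value $2^{d+L}$ on the set where $2^{-k_i-1}<|x_i-\frac12|<2^{-k_i}$ for all $i$, and vanishes almost everywhere else. These sets are disjoint for distinct $\mathbf k$. So $f=\partial_1\cdots\partial_d\Phi$ satisfies $|f|\le1/2$ and $\int f=0$. Take $\hat f=1+f$ on $K$.

The error on $(0,1/2]^d$ is
$$\Phi(\tfrac12,\dots,\tfrac12)=2^{-d-1-L}\binom{L-1}{d-1}\asymp L^{d-1}2^{-L}.$$
Comparing supports gives $\int\psi_{\mathbf k}\psi_{\mathbf l}\le2^{d-L-\|\mathbf k-\mathbf l\|_1/2}$. Summing over $\mathbf l$ and then over $\mathbf k$,
$$\mathrm{er}_Q\le4^dC_Q\|\Phi\|_2^2=O_d\big(C_QL^{d-1}2^{-3L}\big).$$
Increasing $L$ by a constant makes this at most $\epsilon$. ∎

### 5.2 OOD Generalization in Qerror

The Qerror of a prediction is $\max(\hat S/S_D,\,S_D/\hat S)$, with $0/0=1$. Its mean squared logarithm is the usual training loss
$$\mathrm{msle}_Q(\hat S)=\mathbb E_Q\log^2\big(\hat S(R)/S_D(R)\big).$$

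> **Theorem 5.2.** *Suppose Assumption 4.1 holds and $P\le C_PU$. Let $\mu$ and $P_D$ be probability measures whose restrictions to $K$ have densities in $[1/B,B]$. Then*
> $$\mathrm{msle}_P(\hat S)\le(4\pi)^dB^3C_P\sqrt{\kappa\,\mathrm{msle}_Q(\hat S)}.$$
> *The square root is optimal for $P=U$ and $B=2$ whenever all training ranges lie in $K$ and have volume at least some $v>0$, as in Example 4.1.*

*Proof.* For $s,s'\in[0,1]$ we have $|s-s'|\le|\log(s/s')|$, so $\mathrm{er}_Q\le\mathrm{msle}_Q$. For $R\subset K$, the lower bound on the densities gives $|\log(\hat S/S_D)|\le B|\nu(R)|/|R|$. Let $f$ be the density of $\nu$ on $K$, so that $\|f\|_2\le B$. By (4) and Lemma 4.1, it suffices to show
$$\mathbb E_U\frac{\nu(R)^2}{|R|^2}\le(4\pi)^d\|F\|_2\|f\|_2.\tag{9}$$

Extend $F$ to be even and $2$-periodic in each coordinate. Its Fourier coefficients are $c_k=\int_KF(x)\prod_i\cos(\pi k_ix_i)\,dx$ for $k\in\mathbb Z^d$. By (3), $c_k=0$ if some $k_i=0$. Otherwise,
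$$c_k=\int_Kf(z)\prod_i\frac{-\sin(\pi k_iz_i)}{\pi k_i}\,dz .$$
Parseval's identity gives $\sum_kc_k^2=\|F\|_2^2$ and $\sum_kc_k^2\prod_i(\pi k_i)^2=\|f\|_2^2$.

Write the opposite corners of $R$ as $x$ and $x+h$, and enlarge both domains of integration to $[-1,1]^d$. Parseval's identity in $x$ bounds the left side of (9) by
$$2^d\sum_kc_k^2\prod_i\int_{\mathbb R}\frac{4\sin^2(\pi k_ih_i/2)}{h_i^2}\,dh_i=(4\pi)^d\sum_kc_k^2\prod_i\pi|k_i| .$$
Cauchy–Schwarz now gives (9).

For optimality, fix $\epsilon\in(0,1)$. On $K$, take $f_D=1$ and $\hat f=1+\frac12\sin(2\pi kx_1)$ with $k=\lceil1/(v\sqrt\epsilon)\rceil$. Every range has $|\nu(R)|\le1/(2\pi k)$, so $\mathrm{msle}_Q\le(\pi kv)^{-2}\le\epsilon$.

The sine is at least $1/2$ on $k$ intervals of length $1/(3k)$. Under $U$, both endpoints in the first coordinate fall in the same such interval with probability $1/(9k)$. The Qerror is then at least $5/4$. Hence $\mathrm{msle}_U\ge\log^2(5/4)\,v\sqrt\epsilon/18$. ∎

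### 5.3 Training with CDF Self-Consistency

The SeConCDF method of [1] trains a model $M$ that need not be additive. It reads a CDF estimate $\hat F$ from the model's answers to one-sided queries, and penalizes disagreement between $M$ and $M^c(R)=\Delta_R\hat F$. No guarantee for this method is proved in [1]. Lemma 4.1 supplies one.

**Corollary 5.1.** *Suppose Assumption 4.1 holds and $P\le C_PU$. All bounded Borel $M$ and $\hat F$ satisfy*
$$\mathrm{er}_P(M)\le2C_P\Big(\kappa\,\mathrm{er}_Q(M^c)+\mathbb E_U\big(M(R)-M^c(R)\big)^2\Big).$$

*Proof.* We have $\mathrm{er}_P(M)\le C_P\,\mathrm{er}_U(M)\le2C_P\big(\mathrm{er}_U(M^c)+\mathbb E_U(M-M^c)^2\big)$. Apply Lemma 4.1 to $\hat F$ minus the true CDF. ∎

The two terms are the squared population versions of the method's CDF prediction loss and its consistency loss, with a uniform query generator.

## 6 Conclusions and Open Problems

For training workloads whose corners cover the test region with bounded density, we determined the worst-case OOD error of every test workload up to a constant factor. For test workloads with bounded corner density, the rate is $\epsilon$ in place of the $\sqrt\epsilon$ of [1]. Neither a data density nor a non-cancellation assumption is needed.

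Three questions remain. First, our proof gives $A_d=2^{O(d^2)}$, and we do not know the best dependence on $d$. Second, Step 6 of Lemma 4.3 gains from squaring the coefficients, so the argument does not settle absolute loss. Third, halfspaces and balls have no corners, and it is open what replaces $\theta_P$ for them.
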